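\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\gp}{\operatorname{gp}}

\begin{document}

\title[Geometric versus semidefinite programming]
{The largest gap between geometric and semidefinite programming on a product of hyperellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a real polynomial in $n$ variables of degree at most $d$, $d$ even. In \cite{GM} Ghasemi and Marshall bound $f$ on a product of hyperellipsoids by geometric programming. They compare the result with Lasserre's semidefinite bound of order $d$ by means of a ratio $R\ge 1$, which they tabulate for random $f$. We ask how large $R$ can be. The supremum of $R$ turns out to be independent of the partition defining the product, up to a factor $6$. For fixed $d$ it lies between constant multiples of $n^{d^2/(2d+4)}$ and $n^{(d-1)/2}$, two powers which differ by a factor less than $\sqrt n$. When $\log n\ll d\ll n$ its $d$-th root is asymptotic to $\sqrt{en/d}$, just as it would be if the semidefinite bound were replaced by the exact minimum. Random examples do not reveal this: with random signs $R$ is $O(n^{d/4})$ with high probability. The polynomials giving the lower estimates are traces of products of matrices.
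\end{abstract}

\maketitle

\section{Introduction}

Let $d=2k\ge 2$ be an even integer, let $I_1,\dots,I_m$ be a partition of $\{1,\dots,n\}$, and put
\[
g_j:=1-\sum_{i\in I_j}x_i^d,\qquad \g:=(g_1,\dots,g_m),\qquad
K_\g:=\{\x\in\mathbb{R}^n : g_j(\x)\ge 0 \text{ for all } j\}.
\]
Thus $K_\g$ is a product of hyperellipsoids.\footnote{In \cite{GM} the variable $x_i$ is divided by a radius $N_i$. Rescaling the variables changes none of the quantities considered here, so we take $N_i=1$.} To $f\in\mathbb{R}[\x]$ of degree at most $d$ are attached three numbers
\[
s(f,\g)\ \le\ f_{\sos,\g}\ \le\ f_{*,\g}.
\]
The first is the geometric programming bound of Ghasemi and Marshall \cite{GM}, recalled in Section 2. The last is the minimum of $f$ on $K_\g$. The middle one is the bound of order $d$ in Lasserre's hierarchy \cite{Las}. Each $g_j$ has degree $d$, so its multiplier at this order is a constant:
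\[
f_{\sos,\g}=\sup\Big\{r : f-r-\sum_{j=1}^m\lambda_jg_j \text{ is a sum of squares for some } \lambda\in[0,\infty)^m\Big\}.
\]
Applied to $f$ and to $-f$, each of the three gives an interval containing $f(K_\g)$. The lengths of these intervals are
\begin{gather*}
w_{\gp}(f):=-s(-f,\g)-s(f,\g),\qquad w_{\sos}(f):=-(-f)_{\sos,\g}-f_{\sos,\g},\\
w_*(f):=\max_{K_\g}f-\min_{K_\g}f.
\end{gather*}
The \emph{relative error} of \cite{GM} is $R(f,\g):=w_{\gp}(f)/w_{\sos}(f)$, for nonconstant $f$. It measures the accuracy given up by solving the cheap program in place of the expensive one. The averages reported in \cite[Table 3]{GM}, for random $f$ with $n\le 10$ and $d\le 8$, are all below $12$. How much can be given up in the worst case? In other words, what is the size of
\[
R(\g):=\sup\{R(f,\g) : 1\le\deg f\le d\}\,?
\]
For comparison, write $R_*(\g)$ for the corresponding supremum of $w_{\gp}(f)/w_*(f)$. Clearly $1\le R(\g)\le R_*(\g)$.

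The bound $s(f,\g)$ grew out of \cite{GM12} and \cite{GLM}. See \cite{AM}, \cite{DIW} and \cite{MCW} for related relaxations, \cite{SW} for a large experimental comparison with sums of squares, and \cite{MRTV} for examples of large gaps in the unconstrained problem. We know of no earlier study of $R(\g)$, but two estimates can be read off from the literature. The inequality of Bohnenblust and Hille \cite{BH} leads to $R_*(\g)\le C_dn^{(d-1)/2}$, and on the hypercube this order is attained by random forms \cite[Chapter 6]{Kah}. For $R(\g)$, however, a polynomial with small values is of use only if sums of squares of degree $d$ can prove that its values are small. For random forms they prove much less than the truth; see Hopkins, Shi and Steurer \cite{HSS} and Bhattiprolu, Guruswami and Lee \cite{BGL}, who work on the Euclidean sphere. The certificates in those papers give $R(\g)\ge c_dn^{d/4}$. The two estimates are a factor $n^{(d-2)/4}$ apart.

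Structured polynomials do much better than random ones. For example, take $n=m=40$, $d=20$ and
\begin{equation}\label{example}
f=\tr\prod_{j=1}^{20}\begin{pmatrix}x_{2j-1}&x_{2j-1}\\ x_{2j}&-x_{2j}\end{pmatrix}.
\end{equation}
Here the semidefinite program returns the exact minimum $-2^{11}$, while the geometric program returns $-2^{20}$; see Remark \ref{final}(1).

Our main result is that, for every partition,
\[
c_d\,n^{d^2/(2d+4)}\ \le\ R(\g)\ \le\ C_d\,n^{(d-1)/2};
\]
see Theorem \ref{fixed}. The lower exponent exceeds $d/4$ for all $d\ge4$, and it is always within $1/2$ of the upper one. We do not determine the exact exponent for fixed $d\ge 4$. When the degree grows the two sides meet: $R(\g)^{1/d}$ and $R_*(\g)^{1/d}$ are both asymptotic to $\sqrt{en/d}$ for $\log n\ll d\ll n$; see Theorem \ref{large}. So, in the worst case, the first semidefinite relaxation recovers nearly everything that the geometric program loses.

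The examples descend from the explicit forms of \cite{BH}, which are chains of diagonal and unitary matrices. The usual proof that such a chain is small on the hypercube multiplies the constraints by nonconstant squares, and this is not allowed at order $d$. We close the chain into a trace, which makes constant multipliers sufficient. For fixed $d$ we then shrink the matrices by placing the variables on the edges of a graph with few short cycles.

Two further results bear on the experiments in \cite{GM}. Those experiments suggest that $R$ is smallest when $m=1$. Theorem \ref{reduction} shows that in the worst case the partition matters by a factor of at most $6$. Theorem \ref{random} shows that sampling with independent random signs is very unlikely to produce a value of $R$ beyond $C_dn^{d/4}$, whatever the support and the sizes of the coefficients.

\section{Removing the partition}

We begin by recalling the bound of \cite{GM} and fixing notation. Let $f=\sum f_\alpha\x^\alpha$, $\deg f\le d$. Write $f_{d,i}$ for the coefficient of $x_i^d$. Let $\Omega(f)$ be the set of $\alpha$ with $f_\alpha\neq0$ and $\x^\alpha\notin\{1,x_1^d,\dots,x_n^d\}$, and let $\Delta(f)$ be the set of $\alpha\in\Omega(f)$ for which $f_\alpha\x^\alpha$ is not a square. By \cite[Sections 2 and 3]{GM}, $s(f,\g)$ is the supremum of
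\begin{equation}\label{objective}
f(0)-\sum_{j=1}^m\lambda_j-\sum_{\alpha\in\Delta(f),\,|\alpha|<d}(d-|\alpha|)
\left[\Big(\frac{f_\alpha}{d}\Big)^d\Big(\frac{\alpha}{\mathbf{z}_\alpha}\Big)^\alpha\right]^{1/(d-|\alpha|)}
\end{equation}
subject to
\begin{equation}\label{constraints}
\left\{\begin{array}{ll}
\sum_{\alpha\in\Delta(f)}z_{\alpha,i}\le f_{d,i}+\lambda_j, & i\in I_j,\ j=1,\dots,m,\\[3pt]
(f_\alpha/d)^d\,(\alpha/\mathbf{z}_\alpha)^\alpha=1, & \alpha\in\Delta(f),\ |\alpha|=d.
\end{array}\right.
\end{equation}
The unknowns $\lambda_j$, $z_{\alpha,i}$ are nonnegative, $z_{\alpha,i}$ vanishes exactly when $\alpha_i$ does, and $(\alpha/\mathbf{z}_\alpha)^\alpha:=\prod_{\alpha_i>0}(\alpha_i/z_{\alpha,i})^{\alpha_i}$.

Write $u\preceq v$ if $v-u$ is a sum of squares of real polynomials. The symbols $c_d$, $C_d$ stand for positive constants depending only on $d$, not always the same. Put $K_\g^+:=K_\g\cap[0,\infty)^n$ and
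\[
\|f\|_1:=\sum_\alpha|f_\alpha|,\qquad \|f\|_\infty:=\max_{[-1,1]^n}|f|,\qquad
|f|_\g:=\max_{\p\in K_\g^+}\sum_{\alpha\ne0}|f_\alpha|\p^\alpha .
\]
Let $S(n,d)$ be the least constant such that $\|f\|_1\le S(n,d)\|f\|_\infty$ whenever $\deg f\le d$. Let $\kappa(n,d)$ be the supremum of $\|h\|_1$ over all $h\in\mathbb{R}[y_1,\dots,y_n]$ of degree at most $d$, with $h(0)=0$, such that
\begin{equation}\label{dominated}
\pm h\ \preceq\ c_0+\sum_{i=1}^nc_iy_i^d
\end{equation}
for some $c_0,\dots,c_n\ge0$ with sum $1$. Here and below, $\pm$ means that both signs are required.

\begin{thm}\label{reduction} For every partition,

(1) $\frac13\kappa(n,d)\le R(\g)\le2\kappa(n,d)$.

(2) $R_*(\g)\le S(n,d)$.
\end{thm}

In particular, the values of $R(\g)$ for two partitions of $\{1,\dots,n\}$ differ by a factor of at most $6$.

\begin{proof} We claim that, for all $f$ of degree at most $d$ and all $\p\in K_\g^+$,
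\begin{equation}\label{width}
\sum_{\alpha\in\Omega(f)}|f_\alpha|\p^\alpha\ \le\ w_{\gp}(f)\ \le\ 2|f|_\g .
\end{equation}
Assume this for the moment.

(1) Let $f$ be nonconstant. We may suppose $f(0)=0$. Given $w>w_{\sos}(f)$, choose $r',r''$ with $-r'-r''=w$ and $\lambda',\lambda''\in[0,\infty)^m$ such that $f-r'-\sum\lambda'_jg_j$ and $-f-r''-\sum\lambda''_jg_j$ are sums of squares. Their constant terms $\mu':=-r'-\sum\lambda_j'$ and $\mu'':=-r''-\sum\lambda_j''$ are nonnegative. With $\mu:=\mu'+\mu''$ and $\lambda:=\lambda'+\lambda''$ we get
\[
\pm f\preceq\mu+\sum_j\lambda_j\sum_{i\in I_j}x_i^d,\qquad \mu+\sum_j\lambda_j=w.
\]
Let $\p\in K_\g^+$ attain $|f|_\g$ and put $h:=f(p_1y_1,\dots,p_ny_n)/w$. Since $\sum_{i\in I_j}p_i^d\le1$, this $h$ satisfies (\ref{dominated}) with $c_0+\dots+c_n\le1$, and $c_0$ can be increased to make the sum $1$. Hence $|f|_\g\le\kappa(n,d)w$. By (\ref{width}), $R(f,\g)\le2\kappa(n,d)$.

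Conversely, let $h\ne0$ be as in the definition of $\kappa(n,d)$. After multiplying $h$ by a number arbitrarily close to $1$ we may suppose that all $c_i$ are positive. Put $\lambda_j:=\sum_{i\in I_j}c_i$, and $p_i:=(c_i/\lambda_j)^{1/d}$ for $i\in I_j$, so that $\p\in K_\g^+$. For $f:=h(x_1/p_1,\dots,x_n/p_n)$, condition (\ref{dominated}) says that $1\pm f-\sum\lambda_jg_j$ is a sum of squares. So $w_{\sos}(f)\le2$. Restricting (\ref{dominated}) to the $i$-th axis gives $|h_{d,i}|\le c_i$. By (\ref{width}),
\[
\|h\|_1-1\le\sum_{\alpha\in\Omega(f)}|f_\alpha|\p^\alpha\le w_{\gp}(f)\le 2R(f,\g).
\]
Thus $\kappa(n,d)\le2R(\g)+1\le3R(\g)$.

(2) Let $c$ be the midpoint of the interval $f(K_\g)$ and let $\p$ attain $|f|_\g$. The box $\prod[-p_i,p_i]$ lies in $K_\g$, so $h:=f(p_1y_1,\dots,p_ny_n)-c$ has $\|h\|_\infty\le w_*(f)/2$. Therefore $w_{\gp}(f)\le2\|h\|_1\le S(n,d)w_*(f)$.

The claim is obtained by applying the next lemma to $f$ and $-f$ and adding, since $\Delta(f)\cup\Delta(-f)=\Omega(f)$.
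\end{proof}

The lemma is a form of the familiar fact that bounds based on the arithmetic-geometric inequality are exact for the least favourable signs; compare \cite{MCW} and, for the hypercube, \cite[Theorem 4.1]{GM}.

\begin{lemma} Let $\check f:=f(0)+\sum_if_{d,i}x_i^d-\sum_{\alpha\in\Delta(f)}|f_\alpha|\x^\alpha$. Then
\[
f(0)-|f|_\g\ \le\ s(f,\g)\ \le\ \min_{K_\g}\check f .
\]
\end{lemma}

\begin{proof} The polynomials $f$ and $\check f$ give the same program (\ref{objective}), (\ref{constraints}). This proves the second inequality.

For the first, let $\epsilon>0$ and let $\p$ maximize
\[
F=\sum F_\alpha\x^\alpha:=\sum_{\alpha\ne0}|f_\alpha|\x^\alpha+\epsilon\sum_ix_i
\]
on $K_\g^+$. As $F$ is strictly increasing in each variable, $g_j(\p)=0$ for all $j$. Also each $p_i$ is positive. Otherwise we could raise $p_i$ to a small $\tau>0$ and multiply the other coordinates of its block by $(1-\tau^d)^{1/d}$, gaining at least $\epsilon\tau-O(\tau^d)$. So there are Lagrange multipliers $\lambda_j$ with
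\[
\lambda_jp_i^d=\sum_\alpha\frac{\alpha_i}{d}F_\alpha\p^\alpha\quad(i\in I_j),
\qquad\text{whence}\qquad \sum_j\lambda_j=\sum_\alpha\frac{|\alpha|}{d}F_\alpha\p^\alpha.
\]
Put $z_{\alpha,i}:=\alpha_i|f_\alpha|\p^\alpha/(dp_i^d)$. Then $\sum_{\alpha\in\Delta(f)}z_{\alpha,i}+|f_{d,i}|\le\lambda_j$ for $i\in I_j$, and
\[
(f_\alpha/d)^d(\alpha/\mathbf{z}_\alpha)^\alpha=(|f_\alpha|\p^\alpha/d)^{d-|\alpha|}.
\]
Hence (\ref{constraints}) holds and (\ref{objective}) is at least $f(0)-F(\p)\ge f(0)-|f|_\g-n\epsilon$.
\end{proof}

\section{The case of fixed $d$}

Write $(d-1)!!:=1\cdot3\cdots(d-1)$ for the number of ways of splitting $d$ objects into pairs.

\begin{thm}\label{fixed} Let $d=2k$. For every partition,

(1) if $q\ge2$ is a power of $2$ and $n\ge dq^{k+1}$, then $R(\g)\ge\dfrac{q^{k^2}}{3\,(d-1)!!}$.

(2) $c_d\,n^{d^2/(2d+4)}\le R(\g)\le R_*(\g)\le C_d\,n^{(d-1)/2}$.
\end{thm}

The exponents in (2) differ by $(d-2)/(2d+4)$. Table \ref{exponents} lists them next to the exponent for random signs.

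\begin{table}[ht]{\footnotesize
\caption{Exponents of $n$ for various $d$.}\label{exponents}
\centering
\begin{tabular}{|l|ccccc|}
\hline
$d$ & 2 & 4 & 6 & 8 & 20\\
\hline
random signs (Theorem \ref{random}) & 1/2 & 1 & 3/2 & 2 & 5\\
worst case, at least & 1/2 & 4/3 & 9/4 & 16/5 & 100/11\\
worst case, at most & 1/2 & 3/2 & 5/2 & 7/2 & 19/2\\
\hline
\end{tabular}}
\end{table}

\begin{proof} For a square matrix $X$ whose entries are complex polynomials in real variables, let $X^*$ be the conjugate transpose. We claim that, for any such matrices $X_1,\dots,X_d$ of the same size,
\begin{equation}\label{trace}
\pm\operatorname{Re}\tr(X_1\cdots X_d)\ \preceq\ \frac1d\sum_{j=1}^d\tr\big((X_jX_j^*)^k\big).
\end{equation}
This is Lemma \ref{holder} below.

(1) Let $G:=\mathbb{F}_q^k$, $b:=|G|=q^k$, and define an injective map
\[
\gamma:\mathbb{F}_q\to G,\qquad\gamma(a):=(a,a^3,\dots,a^{2k-1}).
\]
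These are the parity checks of a BCH code \cite{BR}.\footnote{Passing from a set with few additive relations to a pattern of matrix entries with controlled Schatten norms is a device from the theory of lacunary sets; see \cite{Har}.} We recall why
\begin{equation}\label{bch}
\gamma(a_1)+\dots+\gamma(a_d)=0
\end{equation}
forces every element to occur an even number of times among $a_1,\dots,a_d$. Let $O$ be the set of elements of odd multiplicity. The sum $\sum_{a\in O}a^r$ vanishes for odd $r<d$. By squaring, it vanishes for all $1\le r<d$. It vanishes for $r=0$ too, because $|O|$ is even. As $|O|\le d$, Vandermonde's determinant shows that $O=\emptyset$. Consequently (\ref{bch}) has at most $\nu:=(d-1)!!\,q^{k-1}$ solutions having a prescribed entry in a prescribed position.

Take $dbq\le n$ distinct variables $y_{j,u,a}$, where $1\le j\le d$, $u\in G$ and $a\in\mathbb{F}_q$. Let $Y_j$ be the $G\times G$ matrix having $y_{j,u,a}$ in position $(u,u+\gamma(a))$ and zeros elsewhere. Let $H$ be a $G\times G$ matrix with entries $\pm1$ and $HH^T=bI$; one exists since $b$ is a power of $2$. Define
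\[
h:=\tr(Y_1H\,Y_2H\cdots Y_dH)
=\sum_{(u_1,a_1),\dots,(u_d,a_d)}\ \prod_{j=1}^dH_{u_j+\gamma(a_j),\,u_{j+1}}\,y_{j,u_j,a_j},
\]
where $u_{d+1}:=u_1$. The monomials in this sum are distinct, so
\[
\|h\|_1=(bq)^d=b^{2k+2}.
\]
Applying (\ref{trace}) to $X_j=Y_jH/\sqrt b$ gives
\[
\pm h\preceq\frac{b^k}{d}\sum_{j=1}^d\tr\big((Y_jY_j^T)^k\big).
\]
Fix $j$ and write $Y=Y_j$. We have
\[
\tr\big((YY^T)^k\big)=\sum_{u_1,v_1,\dots,u_k,v_k\in G}Y_{u_1v_1}Y_{u_2v_1}Y_{u_2v_2}\cdots Y_{u_kv_k}Y_{u_1v_k}.
\]
In a nonzero term, $u_1+v_1=\gamma(a_1)$, $v_1+u_2=\gamma(a_2)$, \dots, $v_k+u_1=\gamma(a_d)$, and $(a_1,\dots,a_d)$ solves (\ref{bch}). The term is determined by this solution together with any one of its indices. So a given variable stands in a given one of the $d$ positions in at most $\nu$ terms. By the $1\times1$ case of (\ref{trace}), each term is $\preceq$ the mean of the $d$-th powers of its factors. It follows that $\tr((Y_jY_j^T)^k)\preceq\nu\sum_{u,a}y_{j,u,a}^d$, and so
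\[
\pm h\preceq\frac{b^k\nu}{d}\sum_{j,u,a}y_{j,u,a}^d .
\]
The coefficients on the right add up to $b^k\nu\cdot bq=(d-1)!!\,b^{k+2}$. Therefore $\kappa(n,d)\ge b^k/(d-1)!!$, and Theorem \ref{reduction}(1) finishes the proof of (1).

(2) For the lower estimate take $q$ in (1) as large as possible and note that $k^2/(k+1)=d^2/(2d+4)$. If $n<d2^{k+1}$ use $R(\g)\ge1$.

For the upper estimate we use the Bohnenblust--Hille inequality \cite{BH}: a real form $u$ of degree $r\ge1$, in any number of variables, satisfies
\[
\Big(\sum_\alpha|u_\alpha|^{2r/(r+1)}\Big)^{(r+1)/(2r)}\le C_r\|u\|_\infty .
\]
(It is stated there for the polydisc. By polarization, the suprema on the polydisc and on the hypercube agree up to a factor depending only on $r$.) Since $u$ has at most $n^r$ terms, H\"older's inequality gives $\|u\|_1\le C_rn^{(r-1)/2}\|u\|_\infty$. Each homogeneous part $u$ of $f$ has $\|u\|_\infty\le C_d\|f\|_\infty$, because $u(\x)$ is a coefficient of the polynomial $\tau\mapsto f(\tau\x)$, $\tau\in[-1,1]$. So $S(n,d)\le C_dn^{(d-1)/2}$, and Theorem \ref{reduction}(2) applies.
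\end{proof}

As an inequality between numbers, (\ref{trace}) follows from H\"older's inequality for Schatten norms. What is needed here is that the difference is a sum of squares. For real $1\times1$ matrices this is Hurwitz's theorem \cite{Hur}. Deriving tracial H\"older inequalities from positivity of squares alone is a known idea; see the chessboard estimates of \cite{FL}, \cite[Section 2]{NT}, and \cite[Lemma D.6]{SS}. We give a direct proof of the form we use.

\begin{lemma}\label{holder} The relation {\rm(\ref{trace})} holds for every even $d=2k$.
\end{lemma}

\begin{proof} Put $\|X\|^2:=\tr(X^*X)$, which is a sum of squares, and $T_j:=\tr((X_jX_j^*)^k)$. With $P:=X_1\cdots X_k$ and $Q:=X_{k+1}\cdots X_d$ we have
\[
\|P\|^2+\|Q\|^2\pm2\operatorname{Re}\tr(PQ)=\|P^*\pm Q\|^2 .
\]
So it suffices to prove $k\|P\|^2\preceq T_1+\dots+T_k$; the same argument then applies to $Q$.

For $1\le i\le j\le k$ put $r:=k-(j-i)$ and
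\begin{align*}
L_{i,j}&:=\tr\big[(X_{i+1}\cdots X_j)^*\,(X_i^*X_i)^r\,(X_{i+1}\cdots X_j)\big],\\
M_{i,j}&:=\tr\big[(X_i\cdots X_{j-1})\,(X_jX_j^*)^r\,(X_i\cdots X_{j-1})^*\big],
\end{align*}
an empty product being the identity. We show by induction on $j-i$ that
\begin{equation}\label{induction}
kL_{i,j}\preceq rT_i+\sum_{i<l\le j}T_l,\qquad kM_{i,j}\preceq rT_j+\sum_{i\le l<j}T_l .
\end{equation}
This is enough, since $L_{1,k}=\|P\|^2$. For $i=j$ both relations are equalities.

Let $i<j$. Put $A:=X_i^*X_i$, $B:=X_jX_j^*$, $W:=X_{i+1}\cdots X_{j-1}$ and
\[
\psi_l:=\tr(W^*A^lWB^{r+1-l}),\qquad 0\le l\le r+1.
\]
Then $\psi_r=L_{i,j}$, $\psi_1=M_{i,j}$, $\psi_{r+1}=L_{i,j-1}$ and $\psi_0=M_{i+1,j}$. With $V:=AW-WB$,
\[
\psi_{l+1}-2\psi_l+\psi_{l-1}=\tr(V^*A^{l-1}VB^{r-l}),\qquad1\le l\le r.
\]
Every power of $A$ has the form $C^*C$ with $C$ a polynomial matrix: take $C=A^a$ for $A^{2a}$ and $C=X_iA^a$ for $A^{2a+1}$. Likewise every power of $B$ has the form $DD^*$. So the right side has the form $\|CVD\|^2$. Thus the differences $\psi_{l+1}-\psi_l$ increase with respect to $\preceq$. In particular $\psi_r-\psi_0\preceq r(\psi_{r+1}-\psi_r)$ and $r(\psi_1-\psi_0)\preceq\psi_{r+1}-\psi_1$, that is,
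\[
(r+1)L_{i,j}\preceq rL_{i,j-1}+M_{i+1,j},\qquad (r+1)M_{i,j}\preceq L_{i,j-1}+rM_{i+1,j}.
\]
By induction,
\[
kL_{i,j-1}\preceq(r+1)T_i+\sum_{i<l<j}T_l,\qquad kM_{i+1,j}\preceq(r+1)T_j+\sum_{i<l<j}T_l.
\]
Substituting and dividing by $r+1$ yields (\ref{induction}).
\end{proof}

\section{The case of large $d$}

Geometric programming is most attractive when both $n$ and $d$ are large. Theorem \ref{fixed} says little in that range, because its constants depend on $d$. To obtain the right dependence on $d$ we use all $n$ variables in every factor of the trace.

\begin{thm}\label{large} There is an absolute constant $C$ such that, for $n\ge18d$ and every partition,
\[
\frac{e^{-d^2/n}}{15\,d^{5/4}\,n}\Big(\frac{en}{d}\Big)^{d/2}\ \le\ R(\g)\ \le\ R_*(\g)\ \le\ e^{Cd\sqrt{d/n}}\Big(\frac{en}{d}\Big)^{d/2}.
\]
In particular, if $d/\log n\to\infty$ and $d/n\to0$, then $R(\g)^{1/d}$ and $R_*(\g)^{1/d}$ are both asymptotic to $\sqrt{en/d}$, uniformly in the partition.
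\end{thm}

For $n\ge d^3$ the theorem says that $R(\g)$ is the square root of the number $\binom{n+d}{d}$ of coefficients of $f$, up to a factor bounded by a power of $n$ which does not depend on $d$.

\begin{proof} We start with the upper estimate. Put $z:=d/n$ and $\eta:=\sqrt z$. Let $\omega$ be the arcsine probability measure on $[-1,1]$, and let $P_0=1,P_1,P_2,\dots$ be the orthonormal polynomials of
\[
\mu:=\tfrac{1-\eta}{2}(\delta_1+\delta_{-1})+\eta\,\omega .
\]
Then $\|P_1\|_1^2=(1-\eta/2)^{-1}\le1+\eta$. For every $r$ we have $\int P_r^2\,d\omega\le1/\eta$, so the squares of the coefficients of $P_r$ in the Chebyshev basis add up to at most $2/\eta$. By the three-term recurrence, the Chebyshev polynomial of degree $l$ has $\|\cdot\|_1\le3^l$. Hence
\[
\|P_r\|_1^2\le\frac2\eta\sum_{l=0}^r9^l\le\frac{3\cdot9^r}{\eta},
\]
and, since $9z\le1/2$,
\[
\sum_{r\ge0}\|P_r\|_1^2z^r\le1+(1+\eta)z+\frac{486z^2}{\eta}=1+z+487z^{3/2}.
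\]
Expand $f=\sum_{|\beta|\le d}a_\beta\prod_iP_{\beta_i}(x_i)$. Then $\sum a_\beta^2=\int f^2\,d\mu^{\otimes n}\le\|f\|_\infty^2$. By the Cauchy--Schwarz inequality,
\[
S(n,d)^2\le\sum_{|\beta|\le d}\prod_i\|P_{\beta_i}\|_1^2\le z^{-d}(1+z+487z^{3/2})^n\le\Big(\frac{en}{d}\Big)^de^{487d\sqrt z}.
\]
Now apply Theorem \ref{reduction}(2).

For the lower estimate, let $H$ be the $n\times n$ Fourier matrix, so that its entries have modulus $1$ and $HH^*=nI$. Let $Y:=\operatorname{diag}(y_1,\dots,y_n)$ and $D_j:=\operatorname{diag}(\epsilon_{j,1},\dots,\epsilon_{j,n})$, where the $\epsilon_{j,i}$ are independent uniform signs. Put
\[
h:=\tr(YD_1H\,YD_2H\cdots YD_dH).
\]
Lemma \ref{holder} with $X_j=YD_jH/\sqrt n$ gives $\pm\operatorname{Re}h\preceq n^k\sum y_i^d$. Multiplying $X_1$ by $\sqrt{-1}$ gives the same for $\operatorname{Im}h$. Therefore $\|h\|_1\le2n^{k+1}\kappa(n,d)$ for every choice of signs.

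If $J\subseteq\{1,\dots,n\}$ has $d$ elements, the coefficient of $\prod_{i\in J}y_i$ in $h$ has the form
\begin{equation}\label{permanent}
Z=\sum_\pi\theta_\pi\prod_{j=1}^d\epsilon_{j,\pi(j)},\qquad|\theta_\pi|=1,
\end{equation}
where $\pi$ runs over the bijections $\{1,\dots,d\}\to J$ and the $\theta_\pi$ are constants. We claim that $\E|Z|\ge\sqrt{d!}/(d+1)$. Granting this,
\[
\kappa(n,d)\ge\binom nd\frac{\sqrt{d!}}{2(d+1)n^{k+1}}
=\frac{1}{2(d+1)n}\cdot\frac{n^k}{\sqrt{d!}}\prod_{i=0}^{d-1}\Big(1-\frac in\Big).
\]
The product is at least $e^{-d^2/n}$. Also $2(d+1)\le3d$ and $d!\le e\sqrt d\,(d/e)^d$. Since $9\sqrt e<15$, the lower estimate follows from Theorem \ref{reduction}(1). The claim is proved in the next lemma.
\end{proof}

The count in the lemma is the classical one for the fourth moment of a random determinant \cite{NRR}.

\begin{lemma} If $Z$ is as in {\rm(\ref{permanent})}, then $\E|Z|\ge\sqrt{d!}/(d+1)$.
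\end{lemma}

\begin{proof} Clearly $\E|Z|^2=d!$. View bijections as perfect matchings. Then $\E|Z|^4$ is at most the number of quadruples $(\pi_1,\dots,\pi_4)$ which use every edge an even number of times. In such a quadruple each vertex meets either one edge, used by all four matchings, or two edges, used by complementary pairs of matchings. So the union consists of isolated edges and even cycles, and along each cycle the same two pairs alternate.

Let $\sigma$ be the matching formed by the isolated edges and the edges of the cycles not in $\pi_1$. The quadruple is determined by $\pi_1$, by $\sigma$, and by saying for each cycle which of $\pi_2,\pi_3,\pi_4$ agrees with $\pi_1$ on it. If $c(\tau)$ is the number of cycles of the permutation $\tau=\pi_1^{-1}\sigma$, we obtain
\[
\E|Z|^4\le d!\sum_\tau3^{c(\tau)}=d!\cdot3\cdot4\cdots(d+2)\le(d!)^2(d+1)^2 .
\]
By H\"older's inequality, $\E|Z|\ge(\E|Z|^2)^{3/2}(\E|Z|^4)^{-1/2}\ge\sqrt{d!}/(d+1)$.
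\end{proof}

\section{Random signs}

Let $\epsilon=(\epsilon_\alpha)_{1\le|\alpha|\le d}$ be a family of signs. Say that $f$ \emph{follows} $\epsilon$ if $\epsilon_\alpha f_\alpha\ge0$ for all such $\alpha$. The next result is proved by perturbing the moments of a measure, the method used on the sphere in \cite{HSS} and \cite{BGL}.

\begin{thm}\label{random} Let the $\epsilon_\alpha$ be independent and uniform. With probability at least $1-e^{-n}$, every nonconstant $f$ of degree at most $d$ which follows $\epsilon$ satisfies $R(f,\g)\le C_dn^{d/4}$ for every partition.
\end{thm}

This covers any model in which the support is chosen first and the coefficients are then drawn independently from a symmetric distribution, such as the uniform distribution on $[-10,10]$.

\begin{proof} In this proof $\E$ is expectation with respect to a standard Gaussian vector $\xi\in\mathbb{R}^n$. Let $\mathcal{H}_\alpha$ be the monic Hermite polynomials. The $\mathcal{H}_\alpha/\sqrt{\alpha!}$ are orthonormal, and $\E[\xi^\beta\mathcal{H}_\alpha]=\alpha!\,\delta_{\alpha\beta}$ when $|\alpha|=|\beta|$. For $1\le r\le d$ put $\rho_r:=\sum_{|\alpha|=r}\epsilon_\alpha\mathcal{H}_\alpha/\alpha!$.

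The polynomials of degree at most $k$ form a Euclidean space of dimension $N:=\binom{n+k}{k}$, with squared norm $\E v^2$. If $v$ is a unit vector of this space then $\E v^4\le9^k$, by Gaussian hypercontractivity \cite[Chapter 5]{Jan}. By Bessel's inequality, $\E[v^2\rho_r]$ is a linear form in the signs whose squared coefficients add up to at most $9^k$. By Hoeffding's inequality, its absolute value exceeds $3^k\sqrt{10N}$ with probability at most $2e^{-5N}$. The unit sphere has a $\frac14$-net with at most $9^N$ points, and the norm of a quadratic form is at most twice its largest absolute value on such a net. So, outside an event of probability at most $2d\,9^Ne^{-5N}\le e^{-n}$,
\begin{equation}\label{net}
|\E[v^2\rho_r]|\le\Lambda\,\E v^2\qquad(\deg v\le k,\ 1\le r\le d),
\end{equation}
where $\Lambda:=7\cdot3^k\sqrt N\le C_dn^{d/4}$.

Assume (\ref{net}). Let $f$ follow $\epsilon$ and let $\p\in K_\g^+$ attain $|f|_\g$. Fix $r$. For $|\tau|\le1/d$ define linear functionals
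\[
L_\pm(u):=\E\big[u(\tau p_1\xi_1,\dots,\tau p_n\xi_n)\,(1\pm\rho_r(\xi)/\Lambda)\big].
\]
Both send $1$ to $1$, and by (\ref{net}) both are nonnegative on squares of degree at most $d$. Hence
\[
L_\pm(x_i^d)\le L_+(x_i^d)+L_-(x_i^d)=2(d-1)!!\,\tau^dp_i^d\le p_i^d,
\]
so $L_\pm(g_j)\ge0$. It follows that $f_{\sos,\g}\le L_\pm(f)\le-(-f)_{\sos,\g}$. Thus $L_+(f)-L_-(f)$ is a polynomial in $\tau$ of degree at most $d$, bounded in absolute value by $w_{\sos}(f)$ on $[-1/d,1/d]$. Its coefficients are therefore at most $C_dw_{\sos}(f)$. The coefficient of $\tau^r$ is $\frac2\Lambda\sum_{|\alpha|=r}|f_\alpha|\p^\alpha$. Summing over $r$ gives $|f|_\g\le C_d\Lambda w_{\sos}(f)$, and (\ref{width}) completes the proof.
\end{proof}

\begin{rem}\label{final} \

(1) The polynomial (\ref{example}) has $2^{20}$ squarefree terms with coefficients $\pm1$, so $s(\pm f,\g)=-2^{20}$ by \cite[Theorem 4.1(2)]{GM}. Lemma \ref{holder} gives $\pm f\preceq\frac{2^{10}}{20}\sum_{i=1}^{40}x_i^{20}$, so $(\pm f)_{\sos,\g}\ge-2^{11}$. Equality holds, because $f(1,\dots,1)=2^{11}$ and $f(-1,-1,1,\dots,1)=-2^{11}$. Thus $R(f,\g)=512$.

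(2) Suppose that $f$ has $t$ terms and degree at most one in each variable. Parseval's identity on the vertices of the box, in the proof of Theorem \ref{reduction}(2), gives $R(f,\g)\le\sqrt t$. The analogue of (\ref{example}) with $d$ factors has $t=2^d$ and $R(f,\g)=\frac12\sqrt t$. So this bound in terms of sparsity is sharp to within a factor $2$.

(3) The forms in the proof of Theorem \ref{fixed}(1) have only squarefree terms. If a method of bounding such a form $f$ from below ignores the signs of the coefficients, it cannot return more than $-|f|_\g$. The lower estimate of Theorem \ref{fixed}(2) therefore holds for every such method. This includes the relaxations of \cite{AM}, \cite{DIW} and \cite{MCW} when they are used with constant multipliers.

(4) We leave open whether $d^2/(2d+4)$ is the true exponent for $d\ge4$. The question is tied to Hurwitz's problem on composition formulas; see \cite{HWY}. Suppose that $B:\mathbb{R}^N\times\mathbb{R}^N\to\mathbb{R}^r$ is bilinear and $|B(u,v)|^2=|u|^2|v|^2$. Take $d=4$, $n=4N$ and
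\[
h:=\langle B(u,v),\,U B(u',v')\rangle,
\]
where $(u,v,u',v')=(y_1,\dots,y_n)$ and $U$ is a uniformly random orthogonal matrix. Then $\pm h\preceq\frac N4\sum y_i^4$. Each of the $N^4$ coefficients of $h$ is distributed as a coordinate of a random unit vector in $\mathbb{R}^r$, so its mean absolute value is at least $(3r)^{-1/2}$. Hence $\kappa(4N,4)\ge N^2/\sqrt{3r}$. A proof that $R(\g)=O(n^{4/3})$ for quartics would thus show that every such formula needs $r\ge cN^{4/3}$ squares.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AM} A.~A. Ahmadi and A. Majumdar, \emph{DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization}, SIAM J. Appl. Algebra Geom. \textbf{3} (2019), 193--230.

\bibitem{BGL} V. Bhattiprolu, V. Guruswami and E. Lee, \emph{Sum-of-squares certificates for maxima of random tensors on the sphere}, arXiv:1605.00903.

\bibitem{BH} H.~F. Bohnenblust and E. Hille, \emph{On the absolute convergence of Dirichlet series}, Ann. of Math. \textbf{32} (1931), 600--622.

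\bibitem{BR} R.~C. Bose and D.~K. Ray-Chaudhuri, \emph{On a class of error correcting binary group codes}, Information and Control \textbf{3} (1960), 68--79.

\bibitem{DIW} M. Dressler, S. Iliman and T. de Wolff, \emph{An approach to constrained polynomial optimization via nonnegative circuit polynomials and geometric programming}, arXiv:1602.06180.

\bibitem{FL} J. Fr\"ohlich and E.~H. Lieb, \emph{Phase transitions in anisotropic lattice spin systems}, Comm. Math. Phys. \textbf{60} (1978), 233--267.

\bibitem{GLM} M. Ghasemi, J.~B. Lasserre and M. Marshall, \emph{Lower bounds on the global minimum of a polynomial}, Comput. Optim. Appl. \textbf{57} (2014), 387--402.

\bibitem{GM12} M. Ghasemi and M. Marshall, \emph{Lower bounds for polynomials using geometric programming}, SIAM J. Optim. \textbf{22} (2012), 460--473.

\bibitem{GM} M. Ghasemi and M. Marshall, \emph{Lower bound for a polynomial on a product of hyperellipsoids using geometric programming}, arXiv:2510.03105.

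\bibitem{Har} A. Harcharras, \emph{Fourier analysis, Schur multipliers on $S^p$ and non-commutative $\Lambda(p)$-sets}, Studia Math. \textbf{137} (1999), 203--260.

\bibitem{HSS} S.~B. Hopkins, J. Shi and D. Steurer, \emph{Tensor principal component analysis via sum-of-squares proofs}, Proceedings of COLT 2015.

\bibitem{HWY} P. Hrube\v{s}, A. Wigderson and A. Yehudayoff, \emph{Non-commutative circuits and the sum-of-squares problem}, J. Amer. Math. Soc. \textbf{24} (2011), 871--898.

\bibitem{Hur} A. Hurwitz, \emph{Ueber den Vergleich des arithmetischen und des geometrischen Mittels}, J. Reine Angew. Math. \textbf{108} (1891), 266--268.

\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert spaces}, Cambridge University Press, 1997.

\bibitem{Kah} J.-P. Kahane, \emph{Some random series of functions}, 2nd ed., Cambridge University Press, 1985.

\bibitem{Las} J.~B. Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim. \textbf{11} (2001), 796--817.

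\bibitem{MRTV} P. Moustrou, C. Riener, T. Theobald and H. Verdure, \emph{Symmetric SAGE and SONC forms, exactness and quantitative gaps}, arXiv:2312.10500.

\bibitem{MCW} R. Murray, V. Chandrasekaran and A. Wierman, \emph{Signomial and polynomial optimization via relative entropy and partial dualization}, arXiv:1907.00814.

\bibitem{NT} T. Netzer and A. Thom, \emph{Tracial algebras and an embedding theorem}, arXiv:1005.0822.

\bibitem{NRR} H. Nyquist, S.~O. Rice and J. Riordan, \emph{The distribution of random determinants}, Quart. Appl. Math. \textbf{12} (1954), 97--104.

\bibitem{SS} J.~S. Sandhu and J. Shi, \emph{Sum-of-squares \& Gaussian processes I: certification}, arXiv:2401.14383.

\bibitem{SW} H. Seidler and T. de Wolff, \emph{An experimental comparison of SONC and SOS certificates for unconstrained optimization}, arXiv:1808.08431.

\end{thebibliography}

\end{document}
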